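# On synthesizing computable Skolem functions: a proof from one equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Akshay showed that, over a fixed computable structure, Turing machines for the Skolem functions of all first order formulas can be synthesized exactly when the elementary diagram of the structure is decidable. We give a simpler proof. Both directions use only the equivalence $(\exists y\,\theta(y))\Leftrightarrow\theta(b)$ that defines a Skolem value $b$. If truth is decidable, we search for $b$. If $b$ is computable, we drop a quantifier.

The same argument, still over a fixed computable structure, characterizes synthesis at each level of quantifier alternation. It also tells us when every formula has computable Skolem functions, whether or not they can be synthesized.

## 1 Introduction

Skolem functions and Hilbert's $\varepsilon$-operator both go back to the 1920s, and both replace an existential quantifier by a chosen element. They are usually read in opposite directions. In Skolemization, the quantifier is given and tells us what the chosen element must do. In the $\varepsilon$-calculus [2, 6], the chosen element is given, and $\exists y\,\theta(y)$ is defined to mean that $\theta$ holds of it. We show that these two readings are the two halves of the characterization of Skolem function synthesis.

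The synthesis problem asks for an algorithm that turns a formula into programs for its Skolem functions. It has been studied for particular theories, for instance by Kuncak et al. [8] for linear arithmetic and by Akshay et al. [1] for Presburger arithmetic. Jiang [7] related it to quantifier elimination. The general answer is due to Chakraborty and Akshay [4]: over a computable structure, synthesis is possible for all formulas iff the elementary diagram is decidable.

Theirs is the closest earlier work, and we know of no other published proof of this statement. For sufficiency, they build a sequence of machines by induction on quantifier blocks. For necessity, they construct an auxiliary formula whose Skolem function encodes a truth value as one of two distinguished elements.

We address the following questions, always for a fixed computable structure.

- **Can both constructions be avoided?** Yes. The specification of a Skolem function serves as the exit test of a search in one direction, and as a rewriting rule in the other (Theorem 1). The proof needs only the definitions.
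- **What happens if quantifier alternation is bounded?** The same proof shows that synthesis for $\Sigma_n$ formulas is possible iff truth of $\Sigma_n$ sentences with parameters is decidable (Corollary 2).
- **What if we only ask that computable Skolem functions exist?** They exist for all formulas iff every definable relation is computable (Corollary 3).

The ingredients are classical. Searching for witnesses with the help of the diagram is already the idea behind sufficiency in [4]. That our search succeeds is a form of Smullyan's drinker principle [9]. Removing quantifiers through chosen elements is Hilbert's device. The link between decidability and effective Skolem functions is also familiar in computable model theory, where it is used to define primitive recursive analogues of decidable structures [3]. Our contribution is the shorter proof of Theorem 1, and the corollaries may well be folklore.

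## 2 Preliminaries

We use the setting of [4]. A vocabulary $\mathcal V$ has equality, finitely many predicate symbols and non-constant function symbols, and at most countably many constants. A *computable* $\mathcal V$-structure $\mathfrak M$ has a nonempty universe $U$, identified with $\mathbb N$ or a finite initial segment of it. Its symbols are interpreted by halting Turing machines, with one machine serving for all constants.

**Model theory.** The vocabulary $\mathcal V(\mathfrak M)$ extends $\mathcal V$ with a name for each element of $U$. We identify elements with their names. Thus every $\mathcal V(\mathfrak M)$-sentence can be effectively written as $\psi(\mathbf a)$, where $\psi(\mathbf Z)$ is a $\mathcal V$-formula and $\mathbf a$ is a tuple from $U$. The *elementary diagram* $\mathcal{ED}(\mathfrak M)$ is the set of $\mathcal V(\mathfrak M)$-sentences true in $\mathfrak M$.

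**Skolemization.** Let $\theta(y)$ be a $\mathcal V(\mathfrak M)$-formula with no free variable other than $y$. Call $b\in U$ a *Skolem value* for $\theta$ if

$$\mathfrak M\models\big(\exists y\,\theta(y)\big)\Leftrightarrow\theta(b). \tag{1}$$

Consider a prenex $\mathcal V$-formula $\xi(\mathbf Z)\equiv Q_1v_1\cdots Q_mv_m\,\varphi$, where $\varphi$ is quantifier-free and the variables $\mathbf Z,v_1,\dots,v_m$ are distinct. Let $\xi_k$ be $\xi$ with its first $k$ quantifiers deleted. Each existential variable $v_k$ has a Skolem function $F_k$, whose arguments are $\mathbf Z$ and the universal variables to the left of $v_k$.

For a tuple $\mathbf a$ of values of these arguments, obtain $\theta_{k,\mathbf a}(v_k)$ from $\xi_k$ by substituting

- the values $\mathbf a$ for the arguments, and
- for each existential $v_j$ with $j<k$, the value of $F_j$ on the corresponding initial part of $\mathbf a$.

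The functions $F_k$ form an *$\mathfrak M$-interpretation* of the Skolem functions of $\xi$ if $F_k(\mathbf a)$ is always a Skolem value for $\theta_{k,\mathbf a}$. This is condition (1) of [4], stated one argument tuple at a time. As in [4], it is required whether or not $\xi$ is true.

## 3 An illustrative example

Take $\mathfrak M=(\mathbb N,+,<)$ and $\xi(z)\equiv\exists y\,\forall x\,(x+x<z\Leftrightarrow x<y)$.

Suppose we can decide sentences and want the Skolem value for $y$ at $z=5$. We test (1) for $b=0,1,2,\dots$, and the first success is $b=3$. Had $\xi(5)$ been false, both sides of (1) would have been false and the test would have succeeded at $b=0$. So the absence of a witness needs no separate branch in the program.

Suppose instead that we can synthesize Skolem functions and want to decide $\xi(5)$. The function for $y$ returns $3$, so it remains to decide $\forall x\,(x+x<5\Leftrightarrow x<3)$. Its negation is $\exists x\,\neg(x+x<5\Leftrightarrow x<3)$, for which a synthesized function returns some number, say $7$. The sentence $\neg(7+7<5\Leftrightarrow 7<3)$ is false. By (1), this single failure rules out every $x$, and so $\xi(5)$ is true.

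## 4 Problem statement

Fix a computable $\mathcal V$-structure $\mathfrak M$. We consider two problems from [4].

1. **SkolemExist** has a positive answer for a prenex $\mathcal V$-formula $\xi$ if its Skolem functions have an $\mathfrak M$-interpretation consisting of total computable functions.
2. **SkolemSynthesis** has a positive answer for a class of prenex $\mathcal V$-formulas if one algorithm, given any $\xi$ in the class, outputs halting Turing machines for such an interpretation. We call this algorithm a *synthesizer*.

Since prenex forms can be computed, the restriction to prenex formulas loses nothing.

## 5 Necessary and sufficient condition for synthesis

**Theorem 1** (Chakraborty and Akshay [4])**.** *Let $\mathfrak M$ be a computable $\mathcal V$-structure. SkolemSynthesis has a positive answer for the class of all $\mathcal V$-formulas iff $\mathcal{ED}(\mathfrak M)$ is decidable.*

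**Proof.** ($\Leftarrow$) Given $\xi$, the synthesizer outputs the following program for each existential variable $v_k$.

> $F_k(\mathbf a)$: form $\theta=\theta_{k,\mathbf a}$ by calling the programs for the earlier existential variables, and return the least $b\in U$ satisfying (1).

Each test of (1) is a query to $\mathcal{ED}(\mathfrak M)$. Some $b$ passes: a witness for $\theta$ if there is one, and any element otherwise. Since calls go only to smaller indices, all the programs halt. They are correct because the exit test is their specification.

($\Rightarrow$) Given a $\mathcal V(\mathfrak M)$-sentence, put it in prenex form and decide it by the following rules.

- If it is quantifier-free, evaluate it, using the computability of $\mathfrak M$.
- If it begins with $\exists$, write it as $\exists y\,\psi(\mathbf a,y)$, where $\psi(\mathbf Z,y)$ is a $\mathcal V$-formula. Synthesize the Skolem function $F$ for $y$ in $\exists y\,\psi(\mathbf Z,y)$, compute $b=F(\mathbf a)$, and decide $\psi(\mathbf a,b)$. By (1), the answer is the same.
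- If it begins with $\forall$, negate it and push the negation through the prefix. Apply the previous rule and reverse the answer.

Each recursive call removes one quantifier, so the procedure halts. $\square$

**Comparison with the earlier proof.** In the sufficiency proof of [4], the machine for a block first tests satisfiability, and then either enumerates tuples or returns a default tuple. An induction shows that the resulting vectors of functions meet a block version of the specification. Searching directly for a solution of (1) removes the branching, the blocks and tuples of witnesses, and the separate verification. All that remains of the induction is that $F_k$ calls earlier programs.

The necessity proof of [4] applies the synthesizer to a prenex form of

$$\forall\mathbf Z\,\forall z_1\forall z_2\,\exists x\,\big((x=z_1\wedge\psi(\mathbf Z))\vee(x=z_2\wedge\neg\psi(\mathbf Z))\big).$$

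This needs equality and two distinct elements, so the easy one-element case is set aside. Our proof needs no encoding formula, makes no use of equality, and treats all universes alike. It does call the synthesizer once per quantifier, whereas the earlier reduction calls it once in all. That reduction therefore remains the more direct tool for the running time lower bound in [4].

## 6 Applications

Apart from the two sides of (1) being compared, the proof of Theorem 1 only visits formulas obtained from the input by deleting leading quantifiers, substituting and negating. Hence it also applies to restricted classes of formulas.

**Bounding the alternation.** A prenex formula is $\Sigma_n$ if its prefix has the form $\exists^*\forall^*\exists^*\cdots$ with $n$ possibly empty blocks. It is $\Pi_{n+1}$ if its prefix is $\forall^*$ followed by a $\Sigma_n$ prefix. The structure $\mathfrak M$ is *$n$-decidable* if truth of $\Sigma_n$ sentences over $\mathcal V(\mathfrak M)$ is decidable.

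**Corollary 2.** *For a computable structure $\mathfrak M$ and $n\ge1$, the following are equivalent.*

1. *SkolemSynthesis has a positive answer for $\Pi_{n+1}$ formulas.*
2. *SkolemSynthesis has a positive answer for $\Sigma_n$ formulas.*
3. *$\mathfrak M$ is $n$-decidable.*

**Proof.** Statement 1 implies statement 2 because every $\Sigma_n$ formula is $\Pi_{n+1}$.

Assume statement 2, and run the decision procedure of Theorem 1 on a $\Sigma_n$ sentence. Deleting the first quantifier leaves a $\Sigma_n$ formula. If a $\Sigma_n$ sentence begins with $\forall$, its first block is empty, so its prenex negation is again $\Sigma_n$. Thus the synthesizer is only called on $\Sigma_n$ formulas, and statement 3 follows.

Assume statement 3, and let $\xi$ be $\Pi_{n+1}$. In every test made by the programs $F_k$, both sides of (1) are $\Sigma_n$ sentences. Deciding them separately and comparing the answers gives statement 1. $\square$

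In particular, synthesis for $\forall^*\exists^*$ formulas is possible exactly when existential sentences with parameters are decidable. The encoding formula of [4] does not directly give these exact levels, since it contains both $\psi$ and $\neg\psi$.

**Existence without synthesis.** We now allow a separate algorithm for each formula.

**Corollary 3.** *Let $\mathfrak M$ be a computable $\mathcal V$-structure. SkolemExist has a positive answer for every $\mathcal V$-formula iff every relation defined in $\mathfrak M$ by a $\mathcal V$-formula is computable.*

**Proof.** ($\Leftarrow$) For a fixed $\xi$, the two sides of each test made by $F_k$ are instances of $\xi_{k-1}$ and $\xi_k$. Build decision procedures for the finitely many relations defined by $\xi_0,\dots,\xi_m$ into the programs.

($\Rightarrow$) Use induction on the number of quantifiers of a prenex formula. Quantifier-free formulas define computable relations. A formula $\exists y\,\psi(\mathbf Z,y)$ holds at $\mathbf a$ iff $\psi(\mathbf a,F(\mathbf a))$ holds, where $F$ is a computable Skolem function for $y$. The universal case follows by complementation. $\square$

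Chisholm and Moses [5] constructed a linear order on $\mathbb N$ that is $n$-decidable for every $n$ but has an undecidable elementary diagram. By Corollary 2, this order has a synthesizer for each level $\Sigma_n$, so all its formulas have computable Skolem functions. By Theorem 1, it has no single synthesizer for all formulas.

## 7 Conclusion

Over a computable structure, the characterization of Skolem function synthesis follows from the defining equivalence (1), used once to find an element and once to find a truth value. The same argument handles bounded alternation and existence without synthesis. It gives no time bound for the search. Efficient synthesis requires information about the particular structure, as in the results for Presburger arithmetic [1].
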